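# Global minimization by the heavy ball with small friction from most initial conditions: the coercive analytic quasiconvex case

Claude

*Autonomous unpublished manuscript*

**Abstract** For a smooth quasiconvex function $\Phi$ that attains its minimum, the trajectories of $\ddot x+\lambda\dot x+\nabla\Phi(x)=0$ converge to critical points, which need not be minimizers. We show that a small friction removes this defect for most initial conditions. If $\Phi:\mathbb R^n\to\mathbb R$ is coercive, quasiconvex and real analytic, the initial positions and velocities in a given bounded set whose trajectory misses the global minimizer have measure $O(\lambda^\kappa)$ for some $\kappa>0$. The critical points may be degenerate and nonisolated. Analyticity can be replaced by the Łojasiewicz inequality together with the absence of nonglobal local minima. When there is a single nonminimal critical value, with Łojasiewicz exponent $\theta\in(1/2,1)$, one can take $\kappa=3(1-\theta)/(2\theta-1)$. This is the exact worst-case exponent for $n\ge2$ and $\theta\ge2/3$. For the same class of functions, we obtain a polynomial bound for Polyak's algorithm with a small constant step, and minimization from almost every initial condition for the friction $1/(1+t)$.

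**Keywords** Quasiconvex function · Global minimization · Heavy ball · Degenerate critical point · Phase volume · Łojasiewicz inequality

**Mathematics Subject Classification** 37N40 · 90C26 · 34D05

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\Phi(x),$$
where $\Phi$ is differentiable and quasiconvex, that is, has convex sublevel sets. An equivalent condition is
$$\Phi(y)\le\Phi(x)\ \Longrightarrow\ \langle\nabla\Phi(x),y-x\rangle\le0. \tag{1}$$
We write $S=\operatorname{argmin}\Phi$, $B(x,s)$ for closed balls, and $\operatorname{meas}$ for Lebesgue measure.

Quasiconvexity survives any increasing change of the scale of values, which makes it the natural assumption on the opposite of a utility function. Such a change can also turn a whole level set into critical points. These points stop the gradient system
$$\dot x+\nabla\Phi(x)=0. \tag{2}$$
One reason for studying the heavy ball with friction
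$$\ddot x+\lambda\dot x+\nabla\Phi(x)=0,\qquad x(0)=x_0,\quad\dot x(0)=v_0, \tag{3}$$
is the hope that inertia carries the trajectory across them. The method goes back to Polyak [16], and its use for global exploration to Attouch, Goudou and Redont [4].

Convergence of the trajectories was proved by Alvarez [2] for convex functions and, for bounded trajectories, by Haraux and Jendoubi [8] for analytic functions. Goudou and Munier [7] treated quasiconvex functions. Their conclusion is the same for (2) and (3): the limit is a critical point. They also showed that the limit of (3) is generically a local minimizer of a coercive Morse function. This last result does not reach the quasiconvex difficulty, because the Hessian of a $C^2$ quasiconvex function vanishes at every critical point outside $S$ (Remark 2).

The later theorems on avoidance of strict saddles, for gradient methods [11] and momentum methods [9,15], require a negative eigenvalue of the Hessian and do not apply either. Achour, Hryniewicz and Westdickenberg [1] treat certain nonstrict saddles which the gradient flow avoids, whereas the critical sets met here can attract open sets. Cabot, Engler and Gadat [6] study vanishing friction. They prove minimization under the condition $\Phi(x)-\min\Phi\le C\langle\nabla\Phi(x),x-z\rangle$, $z\in S$, which excludes critical points outside $S$, and a genericity theorem in dimension one. Normalized subgradient methods do minimize wide classes of quasiconvex functions [10], but they do so by discarding the size of the gradient.

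We show that inertia alone suffices, in the unmodified system (3), outside a set of initial conditions whose measure is polynomially small in $\lambda$. We work in finite dimension, with coercive quasiconvex functions that satisfy the Łojasiewicz inequality and have no nonglobal local minimizer.

The proof compares the loss of energy with the contraction of phase volume. Measuring capture by phase volume is classical in the theory of separatrix crossing [3,14], where it rests on averaging over the frictionless motion. Here we assume nothing about that motion, which need be neither integrable nor ergodic.

Section 2 states the results for the continuous system. Section 3 compares (2) and (3) on an example, and Sect. 4 gives the basic estimates. The proofs are in Sects. 5 and 6. The discrete algorithm is presented in Sect. 7 and analyzed in Sect. 8. The Appendix shows that the two geometric assumptions are needed.

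## 2 The continuous dynamical system

We use the following assumptions.

**(H1)** $\Phi$ is coercive and quasiconvex, and $\nabla\Phi$ is locally Lipschitz.

**(H2)** Every local minimizer of $\Phi$ is global.

**(H3)** Near each critical point $\bar x$, one has $|\Phi(x)-\Phi(\bar x)|^\theta\le C|\nabla\Phi(x)|$ for some $\theta\in(0,1)$ and $C>0$.

Condition (H3) holds for analytic functions [12] and for $C^1$ semialgebraic or subanalytic functions [5].

*Remark 1* A coercive analytic quasiconvex function satisfies all three assumptions. Indeed, let $x\notin S$ be a local minimizer. By quasiconvexity, $\Phi$ equals $\Phi(x)$ near $x$ on every segment joining $x$ to a small ball around a point of $S$. So $\Phi$ is constant on an open set, which is impossible. Moreover $S$ is a single point, since otherwise $\Phi$ would be constant on a line.

We normalize so that $\min\Phi=\Phi(0)=0$. For a given $\bar E>0$, put
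$$E(t)=\tfrac12|\dot x(t)|^2+\Phi(x(t)),\qquad \Omega=\{(x_0,v_0):\tfrac12|v_0|^2+\Phi(x_0)\le\bar E\}.$$
Every bounded set of initial conditions lies in such an $\Omega$. We recall what is known.

**Proposition 1** ([7, Proposition 1 and Theorem 1]) *Under (H1), for every $\lambda>0$, each solution of (3) is global and converges to a critical point $x_\infty$. The energy $E(t)$ is nonincreasing and tends to $\Phi(x_\infty)$.*

The first theorem identifies the limit for most initial conditions.

**Theorem 1** *Assume (H1)–(H3), and fix $\bar E>0$.*

(i) *There are $C,\kappa>0$ such that, for all $\lambda>0$,*
$$\operatorname{meas}\{(x_0,v_0)\in\Omega:\ x_\infty\notin S\}\le C\lambda^\kappa .$$

(ii) *For every $\varepsilon>0$ there are $C,\kappa>0$ such that, for all $\lambda>0$ and $t\ge0$,*
$$\operatorname{meas}\{(x_0,v_0)\in\Omega:\ E(t)>\varepsilon\}\le C\big(\exp(-\kappa\lambda t)+\lambda^\kappa\big).$$

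To discuss the exponent, we put (H3) in quantitative form. Under (H1) and (H3), every bounded interval contains finitely many critical values. Let $0<e_*<\bar E$ be regular values, and let $\mathcal C$ be the set of critical values between them. If there is none, let $\mathcal C$ consist of any one point of $(e_*,\bar E)$. By compactness, there are $\theta\in(1/2,1)$ and $c_0>0$ such that
$$|\nabla\Phi(x)|\ge c_0\operatorname{dist}(\Phi(x),\mathcal C)^\theta\qquad\text{whenever } e_*\le\Phi(x)\le\bar E. \tag{4}$$
Choose $r,R>0$ with $B(0,r)\subset\{\Phi\le e_*\}$ and $\{\Phi\le\bar E\}\subset B(0,R)$, and a Lipschitz constant $L$ of $\nabla\Phi$ on $B(0,R+1)$. We call $n,e_*,\bar E,\mathcal C,\theta,c_0,r,R,L$ *the data*.

**Theorem 2** *Let $\kappa(\theta)=3(1-\theta)/(2\theta-1)$.*

(i) *Assume (H1), (H2), and (4) with $\mathcal C=\{e\}$, $e_*<e<\bar E$. Then, with $C$ depending only on the data,*
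$$\operatorname{meas}\{(x_0,v_0)\in\Omega:\ \Phi(x_\infty)>e_*\}\le C\lambda^{\kappa(\theta)}\qquad\text{for all }\lambda>0. \tag{5}$$

(ii) *For $n\ge2$ and $2/3\le\theta<1$, assertion (i) is false with any larger exponent. For $\theta=2/3$, there is a fixed function satisfying (H1)–(H3) for which the measure in (5) lies between two positive multiples of $\lambda^3$ for all small $\lambda$.*

If $e$ is the only critical value in $(0,\bar E]$, the set in (5) is exactly the set where $x_\infty\notin S$. The range $\theta\ge2/3$ covers all $C^3$ functions for which $e$ is critical (Remark 2).

By Theorem 2(ii), a constant friction can leave an exceptional set of positive measure. This set becomes negligible for
$$\ddot x+\gamma(t)\dot x+\nabla\Phi(x)=0 \tag{6}$$
with a suitable friction $\gamma$ that does not depend on $\Phi$. We always take $\gamma$ positive, nonincreasing and $C^1$ on $[0,\infty)$, with $\int_0^\infty\gamma=\infty$. The energy is nonincreasing, so solutions are global and bounded.

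**Theorem 3** *Assume (H1)–(H3), and $\gamma(t)\le1/t$ for large $t$. Then, for almost every $(x_0,v_0)\in\mathbb R^{2n}$, the solution of (6) satisfies $\dot x(t)\to0$ and $\operatorname{dist}(x(t),S)\to0$.*

These statements concern measure in phase space, so they say nothing about the particular choice $v_0=0$. The constants depend on the dimension. We do not know whether (H3) can be removed from Theorem 3.

## 3 The first and second order systems on an example

Let $\Phi(x)=1+(|x|^2-1)^3$. This polynomial is quasiconvex, its minimizer is $0$, and the unit sphere consists of critical points. No trajectory of (2) starting outside the unit ball ever enters it. For (3), Theorem 2 applies with $\theta=2/3$, and the initial conditions in $\Omega$ that fail have measure $O(\lambda^3)$.

The following informal picture guides the proofs. For $n\ge2$, the ball can circle just outside the critical sphere for a long time, with the gradient supplying the centripetal force. During this motion almost all the energy above the critical level is kinetic. The speed therefore decays like $\exp(-\lambda t)$, as it would without any force.

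This decay of the velocities already accounts for the whole contraction $\exp(-n\lambda t)$ of phase volume. A delayed trajectory must in addition stay in an ever thinner shell of positions, so few initial conditions can be delayed for long. The argument stops when the motion becomes overdamped, which is why a power of $\lambda$ remains.

## 4 Estimates in the second order quasiconvex case

In this section we assume (H1), (H2) and (4), and consider (6) with initial conditions in $\Omega$. The case $\gamma\equiv\lambda$ is included. Positive constants $c,C$ may change from line to line and depend only on the data. Fix $\eta>0$ such that the points of $\mathcal C\cup\{e_*,\bar E\}$ are at least $2\eta$ apart.

### 4.1 Geometry of a critical level

Put $W(x)=\langle x,\nabla\Phi(x)\rangle$. For $e\in\mathcal C$, let $K=\{\Phi\le e\}$ and
$$g(x)=\inf\{s>0:x\in sK\},\qquad d=g-1 .$$
The gauge $g$ is convex, positively homogeneous and $1/r$-Lipschitz, and $g(x)\ge|x|/R$.

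**Lemma 1** *One has $W\ge0$ everywhere, and $W\ge r|\nabla\Phi|$ on $\{\Phi\ge e_*\}$. The functions $d$ and $\Phi-e$ have the same sign, and*
$$|d(x)|\le C|\Phi(x)-e|^{1-\theta}\qquad\text{if }|\Phi(x)-e|\le\eta, \tag{7}$$
$$\operatorname{meas}\{\Phi\le\bar E,\ |\Phi-e|\le\sigma\}\le C\sigma^{1-\theta}\qquad\text{for all }\sigma>0. \tag{8}$$

*Proof* The inequalities on $W$ follow from (1) with $y=0$ and with $y=r\nabla\Phi(x)/|\nabla\Phi(x)|$, as in [7, Lemma 3].

The open convex set $\{\Phi<e\}$ is dense in $K$. Otherwise $\Phi$ would equal $e$ on an open set, contradicting (H2). Hence $\{\Phi<e\}=\operatorname{int}K$, which gives the assertion on signs.

For (7), let $\hat x=x/g(x)$ and $f(s)=\Phi(s\hat x)-e$. This function is nondecreasing for $s>0$ and vanishes only at $s=1$. Between $1$ and $g(x)$ we have $s\le R/r$ and $|f|\le\eta$, so
$$f'(s)=W(s\hat x)/s\ge c|f(s)|^\theta .$$
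Integration gives (7). Since $\operatorname{meas}\{g\le s\}=s^n\operatorname{meas}K$, (8) follows for $\sigma\le\eta$. For larger $\sigma$ it is trivial. □

### 4.2 One unit of friction

Let $\tau(t)=\int_0^t\gamma$, and define $t_j$ by $\tau(t_j)=j$. Write
$$E_j=E(t_j),\qquad\gamma_j=\gamma(t_j),\qquad [f]_j=\int_{t_j}^{t_{j+1}}f(t)\gamma(t)\,dt .$$
Thus $[\cdot]_j$ is an average. From $\dot E=-\gamma|\dot x|^2$ we get
$$[|\dot x|^2]_j=E_j-E_{j+1}. \tag{9}$$
The vector field of (6) in phase space is locally Lipschitz, with divergence $-n\gamma(t)$. By Liouville's formula, the map $(x_0,v_0)\mapsto(x(t),\dot x(t))$ multiplies measure by $\exp(-n\tau(t))$.

The quantity $V=\langle x,\dot x\rangle$ is a standard tool [2,6,7]. We truncate it, because near a critical level the ball may alternate slow phases with fast excursions to lower levels.

**Lemma 2** *For every $M>0$,*
$$[\,W(x)\mathbf 1_{\{|V|<M\}}\,]_j\le E_j-E_{j+1}+3M\gamma_j .$$

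*Proof* We have $\dot V=|\dot x|^2-\gamma V-W(x)$. Let $V_M=\max(-M,\min(V,M))$. Its derivative equals $\dot V$ where $|V|<M$ and vanishes almost everywhere else. Hence, almost everywhere,
$$W(x)\mathbf 1_{\{|V|<M\}}\le|\dot x|^2+\gamma M-\dot V_M .$$
Integration by parts gives $-[\dot V_M]_j\le M(\gamma_j+\gamma_{j+1})+M(\gamma_j-\gamma_{j+1})$. Now use (9). □

Let $\delta(u)$ be the distance from $u\in\mathbb R$ to $\mathcal C\cup(-\infty,e_*]$.

**Proposition 2** *Let $j\ge0$, $e\in\mathcal C$ and $0<\sigma\le\eta$.*

(a) $\delta(E_j)\le C(E_j-E_{j+1}+\gamma_j)$.

(b) *If $E_j\le e+\sigma$, then*
$$E_{j+1}\le e+\sigma\big(\exp(-2)+C\sigma^{1-\theta}+C\gamma_j\sigma^{1/2-\theta}\big).$$

(c) *The initial conditions in $\Omega$ for which $E_j\le e+\sigma$ and $E_{j+1}\ge e-\sigma$ have measure at most $C\exp(nj)\,\sigma^{n/2+1-\theta}$.*

*Proof* (a) By (4) and Lemma 1, $\delta(\Phi)\le CW$ on $\{\Phi\le\bar E\}$. Since $\delta$ is 1-Lipschitz, on $[t_j,t_{j+1}]$ we have
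$$\delta(E_j)\le CW(x)+\tfrac12|\dot x|^2+E_j-E_{j+1}.$$
Take the average, and use (9) and Lemma 2 with $M=2R\sqrt{\bar E}$, which exceeds $|V|$.

(b) We may suppose $E_{j+1}\ge e$. The energy identity can be written
$$\dot E=-2\gamma(E-e)+2\gamma(\Phi(x)-e).$$
Therefore $E_{j+1}-e\le\exp(-2)\sigma+2[(\Phi(x)-e)^+]_j$. At times in $[t_j,t_{j+1}]$ when $\Phi(x)>e$, we have $|\dot x|^2\le2\sigma$, so $|V|<2R\sqrt\sigma$. At those times, also,
$$\Phi(x)-e\le\sigma^{1-\theta}(\Phi(x)-e)^\theta\le C\sigma^{1-\theta}W(x).$$
Lemma 2 with $M=2R\sqrt\sigma$ gives $[(\Phi(x)-e)^+]_j\le C\sigma^{1-\theta}(\sigma+\gamma_j\sqrt\sigma)$, as required.

(c) For these initial conditions, $[|\dot x|^2]_j\le2\sigma$. So $|\dot x|^2\le4\sigma$ on a set of times of weight at least $1/2$. At such times $(x,\dot x)$ belongs to
$$Q=\{\Phi\le\bar E,\ |\Phi-e|\le3\sigma\}\times B(0,2\sqrt\sigma).$$
By Fubini's theorem and Liouville's formula, the measure in question is at most $2\exp(n(j+1))\operatorname{meas}Q$. Conclude with (8). □

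The factor $\exp(-2)$ in (b) is that of a free particle. It allows us to choose $q\in(0,2)$ such that
$$\beta:=q\,(n/2+1-\theta)-n>0 .$$
If $\gamma_j^2\le\sigma$, then $\gamma_j\sigma^{1/2-\theta}\le\sigma^{1-\theta}$. So for every sufficiently small $\sigma_0\in(0,\eta]$, (b) gives
$$\gamma_j^2\le\sigma\le\sigma_0,\quad E_j\le e+\sigma\quad\Longrightarrow\quad E_{j+1}\le e+\exp(-q)\sigma. \tag{10}$$
Likewise, (a) gives constants $C_1\ge1$ and $c_1>0$ such that
$$\delta(E_j)\ge C_1\gamma_j\quad\Longrightarrow\quad E_{j+1}\le E_j-c_1\delta(E_j). \tag{11}$$

## 5 Proof of Theorems 1 and 3

### 5.1 Proof of Theorem 1

We start with (ii). Increase $\bar E$ if necessary so that it is a regular value. Choose a regular value $0<e_*<\min(\varepsilon/2,\bar E)$, and take $\sigma_0\le\varepsilon/2$. Here $t_j=j/\lambda$, and constants may depend on $\varepsilon$. We may assume that $\lambda$ is small, since otherwise the estimate holds with a large $C$.

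List $\mathcal C$ as $e_1>\dots>e_I$, and put $e_{I+1}=e_*$ and $u_i=e_i+\sigma_0$. We prove by induction on $i$ that there are $C,\kappa_i>0$ with
$$\operatorname{meas}\{(x_0,v_0)\in\Omega:E_j>u_i\}\le C\big(\exp(-\kappa_ij)+\lambda^{\kappa_i}\big)\qquad\text{for all }j. \tag{12}$$
For $i=1$, (11) shows that the energy drops by at least $c_1\sigma_0$ at each step as long as it exceeds $u_1$. So the set in (12) is empty for $j\ge C$.

Assume (12) for some $i\le I$. Let $N\ge0$ be an integer such that
$$\sigma:=\sigma_0\exp(-qN)\ge C_1\lambda ,$$
and put $J=\lfloor\beta N/(2n)\rfloor$. Consider the initial conditions with $E_J\le u_i$. Applying (10) $N$ times gives $E_{J+N}\le e_i+\sigma$. By Proposition 2(c), we then have $E_{J+N+1}<e_i-\sigma$ outside a set of measure at most
$$C\exp(n(J+N))\,\sigma^{n/2+1-\theta}\le C\exp(nJ-\beta N)\le C\exp(-\beta N/2).$$

From then on, as long as $E_j>u_{i+1}$,
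$$\delta(E_j)\ge\min(e_i-E_j,\sigma_0)\ge C_1\lambda .$$
By (11), $e_i-E_j$ grows by a factor at least $1+c_1$ per step until it reaches $\sigma_0$, and by at least $c_1\sigma_0$ per step afterwards. The level $u_{i+1}$ is thus reached within $C(N+1)$ further steps. Hence there is $C_2$ such that, for $j\ge C_2(N+1)$,
$$\operatorname{meas}\{E_j>u_{i+1}\}\le\operatorname{meas}\{E_J>u_i\}+C\exp(-\beta N/2).$$

Given $j$ and $\lambda$, take the largest $N$ with $C_2(N+1)\le j$ and $\sigma_0\exp(-qN)\ge C_1\lambda$. If there is none, (12) is trivial. Otherwise $N\ge c\min(j,\log(1/\lambda))-C$, and a bound of the same form holds for $J$. This proves (12) for $i+1$.

Since $u_{I+1}\le\varepsilon$ and $E(t)\le E_{\lfloor\lambda t\rfloor}$, (ii) follows.

For (i), take $\varepsilon$ smaller than every positive critical value. By Proposition 1, $x_\infty\notin S$ implies $E(t)>\varepsilon$ for all $t$. Let $t\to\infty$ in (ii). □

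### 5.2 Proof of Theorem 3

Fix regular values $0<e_*<\bar E$. Constants may now depend on $\gamma$. For large $t$ we have $\tau(t)\le\log t+C$, so $\gamma_j\le C\exp(-j)$. By Proposition 2(a), the limit $E_\infty$ of the energy satisfies $\delta(E_\infty)=0$. Thus $E_\infty\le e_*$ or $E_\infty\in\mathcal C$.

Suppose $E_\infty=e\in\mathcal C$. For some large $J$ we have $E_J\le e+\sigma_0$ and
$$\gamma_j^2\le\sigma_0\exp(-q(j-J))\qquad\text{for all }j\ge J .$$
By (10), $e\le E_j\le e+\sigma_0\exp(-q(j-J))$ for all $j\ge J$. For fixed $e$ and $J$, Proposition 2(c) bounds the measure of these initial conditions by $C_J\exp(-\beta j)$ for every $j\ge J$. So they form a null set.

Hence $E_\infty\le e_*$ almost everywhere in $\Omega$. Letting $e_*\to0$ and $\bar E\to\infty$ along sequences, we get $E_\infty=0$ almost everywhere. Coercivity gives the conclusion. □

## 6 The exact exponent: proof of Theorem 2

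Put
$$p=\frac1{1-\theta}>2,\qquad w=\lambda^{2/(p-2)} .$$
Then $\lambda^2=w^{p-2}$ and $\lambda^{\kappa(\theta)}=w^{3/2}$. Throughout, $\lambda$ is small in terms of the data. By (4) and (7),
$$|\Phi-e|\ge c|d|^p,\qquad|\nabla\Phi|\ge c|d|^{p-1}\qquad\text{on }\{|\Phi-e|\le\eta\}. \tag{13}$$

*Remark 2* Let $\Phi$ be $C^2$, and let $\bar x$ be critical at a positive level $e$. By Lemma 1, $\langle\bar x-y,\nabla\Phi(x)\rangle\ge0$ for $x$ near $\bar x$ and $y$ near $0$, with equality at $x=\bar x$. So $\nabla^2\Phi(\bar x)(\bar x-y)=0$ for all small $y$, and $\nabla^2\Phi(\bar x)=0$. If $\Phi$ is $C^3$, then $|\nabla\Phi(x)|=O(|x-\bar x|^2)$. Comparing with (13) along the ray through $\bar x$ gives $p\ge3$, that is, $\theta\ge2/3$.

### 6.1 Proof of (i)

Call a ball *flat* if some affine function differs from $d$ by at most $w$ on that ball. We shall examine each trapped trajectory at the first scale at which it lies in a flat ball. Convexity makes nonflat balls rare.

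**Lemma 3** *Let $0<a\le1/2$ and $0<s\le1$. The points $x$ such that $|d(x)|\le a$ and $B(x,s)$ is not flat lie in a set of measure at most $Cas^2/w$.*

*Proof* Let $D_s(x)$ be the mean of $g$ over $B(x,s)$, minus $g(x)$. By convexity it is nonnegative and nondecreasing in $s$. By homogeneity, $D_{ts}(tx)=tD_s(x)$ for $t>0$.

Let $A$ be a supporting affine function of $g$ at $x$. For $y\in B(x,s)$, the nonnegative number $(g-A)(y)$ is at most the mean of $g-A$ over $B(y,s)$, hence at most $2^nD_{2s}(x)$. So $D_{2s}(x)>2^{-n}w$ if $B(x,s)$ is not flat.

Take a smooth compactly supported $\psi\ge0$ equal to $1$ on $B(0,3R)$. Transferring the averaging from $g$ to $\psi$ and using Taylor's formula gives $\int\psi D_{12s}\le Cs^2$. For $\hat x\in\partial K$, $t\in[1/2,3/2]$ and $t'\in[2,3]$, we have $D_{2s}(t\hat x)\le D_{12s}(t'\hat x)$. Integration along rays therefore gives
$$\int_{\{|d|\le a\}}D_{2s}\le Ca\int_{\{2\le g\le3\}}D_{12s}\le Cas^2 .$$
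Markov's inequality concludes the proof. □

Let $\mathcal N$ be the set in (5). By Proposition 1 and (4), the energy of a trajectory starting in $\mathcal N$ decreases to $e$. Fix such a trajectory, and define the lengths $\ell_j=\exp(-j)/\lambda$.

**Step 1: decay of the energy.** We claim that
$$E_j-e\le C\exp(-2j)=C\lambda^2\ell_j^2\qquad\text{whenever }\ell_j\ge w. \tag{14}$$
Fix a small $s>0$. By (11), $E_{j_0}\le e+s$ for every $j_0$ large enough in terms of $s$ and the data. Define
$$s_{j_0}=s,\qquad s_{j+1}=\exp(-2)(1+\varepsilon_j)s_j,\qquad \varepsilon_j=C\big(s_j^{1-\theta}+(w^p/s_j)^{\theta-1/2}\big).$$
Since $\lambda=w^{p(\theta-1/2)}$, Proposition 2(b) gives $E_j-e\le s_j$ as long as the $s_j$ stay below $\eta$.

Put $H=s\exp(2j_0)$. Suppose that $H\le\exp(2i)s_i\le2H$ for $j_0\le i\le j$, and that $\ell_j\ge w$, which means $\exp(-2j)\ge w^p$. Summing two geometric series,
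$$\sum_{i=j_0}^j\varepsilon_i\le C\big(s^{1-\theta}+H^{1/2-\theta}\big).$$
Choose $s\le\eta/2$ small, and then $j_0$ large, so that this is at most $\log2$. The bounds on $s_i$ then extend to $i=j+1$. This proves (14) by induction, the indices $j<j_0$ being trivial.

**Step 2: localization.** From now until the end of Sect. 6.1 we use the time $\tau=\lambda t$, with primes for derivatives. Put $z=x+x'$, so that
$$z'=x''+x'=-\lambda^{-2}\nabla\Phi(x).$$
Let $w\le\ell_j\le\sqrt w$, and write $\ell=\ell_j$. By (14), $\int_j^\infty|x'|^2d\tau\le C\ell^2$. Hence $x([j,j+5])$ has diameter at most $C\ell$, and $|x'|\le C\ell$ at some $\tau_1\in[j,j+1]$ and some $\tau_2\in[j+4,j+5]$.

At $\tau_1$ we have $|\Phi(x)-e|\le C\lambda^2\ell^2$. As $\Phi$ is Lipschitz on $B(0,R)$, it follows that $|\Phi(x)-e|\le\eta$ on $[j,j+5]$. On this interval, Lemma 1 gives
$$\langle x(\tau_1),\nabla\Phi(x)\rangle\ge(r-C\ell)|\nabla\Phi(x)|\ge\tfrac r2|\nabla\Phi(x)| .$$
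Therefore
$$\frac r2\int_{\tau_1}^{\tau_2}|z'|\,d\tau\le\langle x(\tau_1),z(\tau_1)-z(\tau_2)\rangle\le C\ell .$$
So there is $M$, depending only on the data, such that $B(x(j),M\ell)$ contains $x([j,j+5])$ and $z([j+1,j+4])$. On $[j+1,j+4]$ we deduce, using (13) and (14),
$$|x'|\le2M\ell,\qquad|\Phi(x)-e|\le C\lambda^2\ell^2,\qquad|d(x)|\le C\ell\,(w/\ell)^{1-2/p}. \tag{15}$$
Put $B_j=B(x(j),(M+1)\ell_j)$.

**Step 3: the first flat scale.** Let $\Lambda\ge1$ be a large constant, fixed below in terms of the data. Let $j_-\le j\le j_+$ be the indices with $\Lambda w\le\ell_j\le\sqrt w$. Define the *index* of the trajectory as the first such $j$ for which $B_j$ is flat, or $j_+$ if there is none. We claim that, if the index is $j$, then
$$|d(x)|+|d(z)|\le Cw\qquad\text{at the time }\tau=j+\tfrac52. \tag{16}$$

If $j=j_+$, then $\ell\le3\Lambda w$, and (16) follows from (15) because $d$ is Lipschitz.

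Otherwise, let $A$ be affine with gradient $\xi$ and $|d-A|\le w$ on $B_j$. A radial outward displacement of length $\ell$ from $x(j)$ increases $d$ by at least $\ell/R$. Hence $|\xi|\ge1/(2R)$ if $\Lambda\ge4R$.

Take $\tau\in[j+1,j+4]$ with $\nabla\Phi(x)\ne0$, and consider the point
$$y=x+\frac\ell4\,\frac{\nabla\Phi(x)}{|\nabla\Phi(x)|}-\frac\ell2\,\frac{\xi}{|\xi|}\in B_j .$$
By (15), for $\Lambda$ large,
$$d(y)\le d(x)+2w-\frac{\ell}{8R}\le-\frac\ell{16R}.$$
By (13), either $\Phi(y)<e-\eta$, or $e-\Phi(y)\ge c\ell^p\ge c\Lambda^{p-2}\lambda^2\ell^2$. For $\Lambda$ large, both cases give $\Phi(y)\le\Phi(x)$. Then (1) yields
$$\langle\xi,\nabla\Phi(x)\rangle\ge\tfrac12|\xi|\,|\nabla\Phi(x)| .$$

Now set $U=A(x)/w$ and $f=-(U''+U')=w^{1-p}\langle\xi,\nabla\Phi(x)\rangle$. By the last inequality and (13),
$$f\ge0,\qquad|U|\le1+Cf^{1/(p-1)}\qquad\text{on }[j+1,j+4].$$
We bound $U$ by the test function method [13]. Take a smooth $\chi$ with values in $[0,1]$, supported in $(j+1,j+4)$ and equal to $1$ on $[j+2,j+3]$, such that $|\chi''-\chi'|\le C\chi^{1/(p-1)}$. A high power of an ordinary cutoff has this property, since $p>2$. Integration by parts and Hölder's inequality give
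$$\int\chi f=-\int(\chi''-\chi')U\le C+C\Big(\int\chi f\Big)^{1/(p-1)}.$$
So $\int\chi f\le C$, and both $f$ and $U$ are bounded in $L^1(j+2,j+3)$.

On that interval, $U+U'$ has variation at most $C$. Its integral against a fixed bump function is also bounded, by integration by parts. Thus $|U+U'|\le C$. It follows that $U'$ is bounded in $L^1$, and then that $|U|\le C$. Since $A(x)=wU$, $A(z)=w(U+U')$ and $x,z\in B_j$, we obtain (16).

**Step 4: phase volume.** Consider all trajectories of index $j$ at the time $j+5/2$. We first show that their positions lie in a set of measure at most $C\ell_j^2$.

For $j=j_-$, this holds because $\operatorname{meas}\{|d|\le Cw\}\le Cw\le C\ell_{j_-}^2$. For $j>j_-$, the ball $B_{j-1}$ is not flat, and it contains $x$ by Step 2. Hence $B(x,2(M+1)\ell_{j-1})$ is not flat, and Lemma 3 with $a=Cw$ gives the bound.

For a given $x$, the point $z$ lies in $B(x,2M\ell_j)\cap\{|d|\le Cw\}$. Every subgradient $\zeta$ of $g$ at a point $y$ of this ball satisfies $|\zeta|\le1/r$ and $\langle\zeta,y\rangle=g(y)$. So $\langle\zeta,x\rangle\ge1/2$ for small $\lambda$. Inside the ball, $d$ therefore increases at a rate at least $c$ along lines parallel to $x$, and the possible points $z$ have measure at most $C\ell_j^{n-1}w$.

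The original velocity is $\lambda(z-x)$, and $\exp(n(j+5/2))=C(\lambda\ell_j)^{-n}$. By Liouville's formula, the initial conditions of index $j$ lie in a set of measure at most
$$C(\lambda\ell_j)^{-n}\cdot\ell_j^2\cdot\lambda^n\ell_j^{n-1}w=Cw\ell_j .$$
Summing over $\ell_j\le\sqrt w$ gives $\operatorname{meas}\mathcal N\le Cw^{3/2}$, which is (5). □

### 6.2 Proof of (ii)

Let $n\ge2$ and $p\ge3$, and suppose first that $p\ne5$. Put $\mu=2/(p-1)\in(0,1]$, so that $\mu\ne1/2$, and $\nu=\mu(1-\mu)$. For $\lambda\le1$ define $\Phi(x)=F(|x|)$ by $F(0)=0$ and
$$F'(\rho)=\begin{cases}\rho(1-\rho)^{p-1},&0\le\rho\le1,\\ (\rho-1)^{p-1}\rho^{-3}+\nu\lambda^2(\rho-1),&1\le\rho\le2,\\ \tfrac18+\nu\lambda^2,&\rho\ge2.\end{cases}$$
Take $e=F(1)$, $e_*=F(1/2)$ and $\bar E=e+1$. Assumptions (H1)–(H3) hold. So does (4), with data independent of $\lambda$: on $[1,2]$ this follows from
$$F-e\le8(\rho-1)F'\le(8F')^{p/(p-1)},$$
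and elsewhere it is immediate. For $p=3$ we have $\nu=0$, so $\Phi$ itself does not depend on $\lambda$.

The norm of the angular momentum is $J(t)=J_0\exp(-\lambda t)$. Put $b=J^\mu=b_0\exp(-\mu\lambda t)$ and $u=|x|-1$. While $0<u<1$, the radial equation is
$$\ddot u+\lambda\dot u+\nu\lambda^2u=\frac{b^{p-1}-u^{p-1}}{(1+u)^3}. \tag{17}$$
It has the exact solution $u=b$. The ratio $Y=u/b$ satisfies
$$b^{2-p}\big(\ddot Y+(1-2\mu)\lambda\dot Y\big)+\partial_YP(Y,b)=0,\qquad P(Y,b)=\int_1^Y\frac{y^{p-1}-1}{(1+by)^3}\,dy .$$
For $Y>0$, we have $P\ge0$ and $\partial_bP\le0$. Hence $G=\frac12b^{2-p}\dot Y^2+P(Y,b)$ satisfies
$$\dot G=\tfrac32\mu\lambda b^{2-p}\dot Y^2+\dot b\,\partial_bP\ge0. \tag{18}$$

We choose three small constants $a,\bar b,\varepsilon\in(0,1/4]$, in this order, depending only on $p$. Let $b_0\in[\bar b/2,\bar b]$. For small $\lambda$, there is $T>0$ at which $b_T=b(T)$ satisfies $b_T^{p-2}=\varepsilon\lambda^2$. Consider the solutions of (17) such that
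$$|Y(T)-1|\le a,\qquad a\sqrt\varepsilon\,\lambda\le\dot Y(T)\le2a\sqrt\varepsilon\,\lambda. \tag{19}$$

*They start in $\Omega$.* We have $G(T)\le Ca^2$, whereas $P(1/2,b)$ and $P(3/2,b)$ are bounded below by a positive constant for $b\le1/4$. For small $a$, (18) thus gives $1/2<Y<3/2$ on $[0,T]$ and $|\dot Y(0)|\le1$. So $u(0)$, $\dot u(0)$ and $J_0$ are $O(\bar b)$, and $E(0)\le\bar E$ for small $\bar b$.

*They never enter the unit ball.* For $t\ge T$, while $0<u<1$, (17) gives $\frac d{dt}(u+\dot u/\lambda)\le b^{p-1}/\lambda$. With (19), this yields $u+\dot u/\lambda\le3b_T$, and hence $u\le3b_T<1$. The function $\zeta=-\dot u/(\lambda u)$ then satisfies
$$\dot\zeta/\lambda\le(\zeta-\mu)(\zeta-1+\mu)+3^{p-2}\varepsilon,\qquad\zeta(T)\le\mu-\tfrac12a\sqrt\varepsilon .$$
Let $\zeta_*=1/2$ if $\mu<1/2$, and $\zeta_*=\mu-\frac12a\sqrt\varepsilon$ if $\mu>1/2$. For small $\varepsilon$, the right side of the differential inequality is negative at $\zeta_*$. So $\zeta\le\zeta_*$ persists, and $u$ cannot vanish in finite time. Thus $\Phi(x_\infty)\ge e$.

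*Their measure.* In the $(u,\dot u)$-plane, (19) defines a set of area $c\lambda b_T^2$. The flow of (17) multiplies area by $\exp(-\lambda T)=(b_T/b_0)^{(p-1)/2}$. Since $b_T=cw$, the corresponding initial states have area at least
$$c\,w^{(p-2)/2}\,w^2\,w^{-(p-1)/2}=cw^{3/2}.$$
After integration over the angles, Lebesgue measure on $\mathbb R^{2n}$ becomes $c_nJ^{n-2}dJ\,du\,d\dot u$. As $J_0$ ranges over a fixed interval, the measure in (5) is at least $cw^{3/2}=c\lambda^{\kappa(\theta)}$.

Finally, let $p=5$. The examples built with any $\tilde p\in[3,5)$ also satisfy (4) with $\theta=4/5$, and give the lower bound $c\lambda^{3/(\tilde p-2)}$. Taking $\tilde p$ close to $5$ excludes any exponent larger than $\kappa(4/5)=1$. □

## 7 The explicit inertial algorithm

Polyak's method [16] with step $h>0$ reads
$$x_{k+1}=x_k+(1-\lambda h)(x_k-x_{k-1})-h^2\nabla\Phi(x_k),\qquad x_{-1}=x_0-hv_0. \tag{20}$$
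It uses one gradient per iteration, and its parameters are constant.

**Theorem 4** *Assume (H1)–(H3), and fix $\bar E,\varepsilon>0$. There are $h_*,C,\kappa>0$ such that the following hold whenever $0<\lambda\le1$ and $0<h\le h_*\lambda$.*

(i) *Outside a subset of $\Omega$ of measure at most $C\lambda^\kappa$, the iterates satisfy $\operatorname{dist}(x_k,S)\to0$.*

(ii) *For every $k\ge0$,*
$$\operatorname{meas}\{(x_0,v_0)\in\Omega:\ \sup_{i\ge k}\Phi(x_i)>\varepsilon\}\le C\big(\exp(-\kappa\lambda hk)+\lambda^\kappa\big).$$

## 8 Proof of Theorem 4

Choose the data as in Sect. 5.1, and keep the same $q$ and $\beta$. We establish the counterpart of Proposition 2. With $\alpha=\lambda h$ and $v_k=(x_k-x_{k-1})/h$, the iteration is
$$v_{k+1}=(1-\alpha)v_k-h\nabla\Phi(x_k),\qquad x_{k+1}=x_k+hv_{k+1}.$$
This is a scaling of the velocity followed by two shears, so it multiplies measure by $(1-\alpha)^n$.

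**Energy.** Put $T_k=\frac12(1-Lh^2)|v_k|^2$ and $H_k=\Phi(x_k)+T_k$, and define $\omega$ by $1-\omega=(1-\alpha)^2/(1-Lh^2)$. Let $m=\lceil1/\alpha\rceil$. Since $h^2\le h_*\alpha$ and $\alpha\le h_*$, we have $m\omega\to2$ and $(1-\alpha)^m\to\exp(-1)$ uniformly as $h_*\to0$. Take $h_*$ so small that $Lh^2\le1/2$ and
$$\frac{q+2}2\le m\omega\le3,\qquad(1-\alpha)^{-nm}\le\exp(n+\beta/2). \tag{21}$$

If $H_k\le\bar E$ and $h_*$ is small, then $x_k,x_{k+1}\in B(0,R+1)$, and
$$\Phi(x_{k+1})\le\Phi(x_k)+\langle h\nabla\Phi(x_k),v_{k+1}\rangle+\tfrac12Lh^2|v_{k+1}|^2 .$$
Substituting $h\nabla\Phi(x_k)=(1-\alpha)v_k-v_{k+1}$ gives
$$H_{k+1}+\tfrac12h^2|\nabla\Phi(x_k)|^2\le H_k-\omega T_k. \tag{22}$$
By induction, (22) holds for all $k$.

Set $E_j=H_{jm}$, and let $[\cdot]_j$ be the arithmetic mean over $jm\le k<(j+1)m$. From (21), (22) and $|v_{k+1}|\le|v_k|+h|\nabla\Phi(x_k)|$,
$$[\,|v_k|^2+|v_{k+1}|^2\,]_j\le C(E_j-E_{j+1}). \tag{23}$$

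**Truncation.** The numbers $V_k=\langle x_k,v_k\rangle$ satisfy
$$V_{k+1}=(1-\alpha)V_k-hW(x_k)+h|v_{k+1}|^2 .$$
Let $\pi$ be the projection onto $[-M,M]$. Let $\iota_k=1$ if $|V_k|,|V_{k+1}|\le M$, and $\iota_k=0$ otherwise. Then
$$hW(x_k)\iota_k\le\pi(V_k)-\pi(V_{k+1})+\alpha M+h|v_{k+1}|^2 .$$
For $\iota_k=1$ this follows from the identity. For $\iota_k=0$ it holds because $W\ge0$, $\pi$ is nondecreasing and 1-Lipschitz, and $\pi((1-\alpha)V)\le\pi(V)+\alpha M$. Sum over a block of $m$ steps and divide by $mh\ge1/\lambda$:
$$[W(x_k)\iota_k]_j\le C(E_j-E_{j+1})+3M\lambda. \tag{24}$$

**The three estimates.** Within a block,
$$\delta(E_j)\le CW(x_k)+T_k+E_j-E_{j+1}.$$
Averaging, and using (23) and (24) with $M$ a bound on all $|V_k|$, gives (a) with $\gamma_j=\lambda$.

For (b), suppose $e\le E_{j+1}\le E_j\le e+\sigma$. By (22), $H_{k+1}-e\le(1-\omega)(H_k-e)+\omega(\Phi(x_k)-e)$. Hence
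$$E_{j+1}-e\le\exp(-m\omega)\sigma+3[(\Phi(x_k)-e)^+]_j .$$
When $\Phi(x_k)>e$, we have $T_k\le\sigma$ and $h^2|\nabla\Phi(x_k)|^2\le2\sigma$, so $|V_k|,|V_{k+1}|\le C\sqrt\sigma$. Also $\Phi(x_k)-e\le C\sigma^{1-\theta}W(x_k)$. Thus (24) with $M=C\sqrt\sigma$ gives (b), with $\exp(-(q+2)/2)$ in place of $\exp(-2)$. This still implies (10) for small $\sigma_0$.

Under the conditions of (c), (23) shows that $|v_k|^2\le C\sigma$ and $|\Phi(x_k)-e|\le C\sigma$ for at least half the indices of the block. By (8) and (21), (c) holds with $\exp((n+\beta/2)j)$ in place of $\exp(nj)$.

**Conclusion.** The induction of Sect. 5.1 uses only the monotonicity of $E_j$, (10), (11) and (c). It therefore applies, with the rates $n$ and $\beta$ replaced by $n+\beta/2$ and $\beta/2$. Since $\Phi(x_i)\le E_{\lfloor k/m\rfloor}$ for $i\ge k$, and $m\le2/(\lambda h)$, we obtain (ii).

By (22), $v_k\to0$ and $\nabla\Phi(x_k)\to0$. So $\Phi(x_k)$ converges to a critical value. Apply (ii) with a threshold smaller than every positive critical value, and let $k\to\infty$. This gives (i). □

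## Appendix: the role of the assumptions

The first two examples are semialgebraic functions on $\mathbb R^3$ with locally Lipschitz gradient, written without the normalization of Sect. 2. Each has a nonempty open set of nonminimizing initial conditions that does not depend on the friction.

**Assumption (H2) is needed.** Let $a=(0,0,1)$ and
$$\Phi(x)=\big((|x|^2-4)^+\big)^2-\big((\tfrac14-|x-a|^2)^+\big)^2 .$$
Its nonempty sublevel sets are balls, so (H1) holds, and $S=\{a\}$. Suppose that $x_0$ and $v_0$ span a plane missing $B(a,1/2)$. The gradient is radial on that plane. The trajectory therefore stays in it, away from $S$.

**Quasiconvexity is needed, even under (H2).** Let
$$\Phi(x)=|x|^4+|x|^6-2\big((x_3^2-x_1^2-x_2^2)^+\big)^2 .$$
This function is coercive. In polar coordinates one sees that its critical points are the origin, which is not a local minimizer, and the two global minimizers $(0,0,\pm\sqrt{2/3})$. Suppose that $x_0$ and $v_0$ span a plane meeting the cone $\{x_3^2\ge x_1^2+x_2^2\}$ only at the origin. Again the trajectory stays in that plane, where $\Phi\ge0>\min\Phi$.

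**The constant $1$ in Theorem 3 cannot be increased.** Let $\gamma(t)=\alpha/(1+t)$ with $\alpha>1$, and take an odd $p\ge3$ with $\alpha-1>4/(p-2)$. Let $\Phi:\mathbb R\to\mathbb R$ satisfy (H1)–(H3), with $\Phi'(x)=x^{p-1}$ for $x\ge-1$. For $x>0$, use the classical Emden–Fowler variables $\zeta=-(1+t)\dot x/x$ and $Q=(1+t)^2x^{p-2}$. In the time $\log(1+t)$ they satisfy
$$\zeta'=\zeta^2-(\alpha-1)\zeta+Q,\qquad Q'=Q\,(2-(p-2)\zeta).$$
At the equilibrium $\zeta=2/(p-2)$, $Q=\zeta(\alpha-1-\zeta)>0$, the linearization has negative trace and positive determinant. So an open set of trajectories stays in $\{x>0\}$, whereas $S\subset(-\infty,-1)$.
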